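# Constant Stepsize ε-Greedy Q-learning: Stationarity, Genericity and Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning is usually run with a constant stepsize and $\varepsilon$-greedy exploration, so that its data depend discontinuously on its own iterates. The steady-state theory of stochastic approximation does not cover this case. We ask whether the algorithm has a unique stationary distribution and forgets its initial table. We prove that it does, exponentially fast, for almost every stepsize and discount factor, provided that different actions at a state yield different rewards. The result holds for any number of independent learners in a finite stochastic game, and it needs neither small stepsizes nor noise with a density. For a single learner with a unique optimal policy and nondegenerate noise, we prove the same conclusion for every sufficiently small stepsize. Exceptions do occur: for every stepsize and discount factor, there is a six-state MDP that satisfies all our assumptions on the environment and in which the algorithm remembers its initialization forever. The positive results yield a central limit theorem and extend the known expansion of the asymptotic bias to $\varepsilon$-greedy sampling.

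## 1 Introduction

Q-learning is a basic algorithm of reinforcement learning. In its textbook form it uses a constant stepsize $\alpha$ and selects actions $\varepsilon$-greedily from its current table (Sutton and Barto, 2018). The same algorithm, run by several agents at once, is a standard model of algorithmic collusion (Calvano et al., 2020; Banchio and Mantegazza, 2022).

With a constant stepsize the table keeps fluctuating, so its long-run behavior must be described by a distribution. When the data come from a *fixed* behavior policy, the iterates converge to a unique stationary distribution. This fact underlies a central limit theorem and an expansion of the bias (Zhang and Xie, 2024).

Under $\varepsilon$-greedy exploration, the table also decides which data are collected. We study the following question.

> Does constant stepsize $\varepsilon$-greedy Q-learning converge to a unique stationary distribution, regardless of its initial table?

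The answer determines whether quantities such as long-run reward or frequency of cooperation are properties of the algorithm or of its initialization. To our knowledge the question has been open even for one agent and a small stepsize.

The usual tools do not apply. The transition kernel is discontinuous, so compactness alone does not give a stationary distribution. With discrete rewards only countably many tables can be reached from a given one, so irreducibility is unavailable. Two runs fed the same data approach each other, but arbitrarily close tables can have different greedy actions. One different action then separates the runs again.

Our results are as follows.

- **Almost all parameters.** Suppose that different actions at a state never give the same reward. For almost every stepsize and discount factor, the algorithm converges exponentially fast to a unique stationary distribution. Any two runs can be coupled so that their states, actions and rewards eventually coincide. This holds for any number of independent learners (Theorem 1).
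- **All small stepsizes.** For one agent with a unique optimal policy and nondegenerate noise, the same conclusion holds for every sufficiently small stepsize. Rewards need not be distinct (Theorem 2).
- **Counterexamples.** For every stepsize and discount factor, the conclusion fails in some MDP that satisfies all of these assumptions on the environment (Theorem 3). Thus neither "almost every" nor "sufficiently small" can be removed.

The main technical task is to show that near-ties between actions are rare. For Theorem 1 we use an algebraic argument. If the parameters are algebraically independent over the rewards, a tie that recurs forever gives a family of identities between rational functions. These identities can be evaluated at other parameters, where they are visibly false. For Theorem 2 we show that the greedy policy follows one of so few sequences that a union bound reduces the problem to linear recursions.

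### 1.1 Related Work

**Q-learning.** With diminishing stepsizes, Q-learning converges under adaptive sampling (Tsitsiklis, 1994). Finite-time error bounds are known for constant stepsizes (Beck and Srikant, 2012; Peng, 2026) and for smoothed $\varepsilon$-greedy exploration (Singh et al., 2026). Such bounds do not imply that a constant stepsize run has a limiting law. Banchio and Mantegazza (2022) and Meylahn and Schäfer (2026) study cooperation between $\varepsilon$-greedy learners with constant parameters.

**Stochastic approximation.** Distributional convergence is known for SGD (Dieuleveut et al., 2020), linear recursions with Markovian data (Huo et al., 2023), and synchronous reinforcement learning algorithms (Amortila et al., 2020). The last paper also treats optimistic policy iteration, whose sampling is greedy, at stepsize one. Allmeier and Gast (2024) compute the bias when the sampling kernel depends smoothly on the iterate.

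The closest work is Zhang and Xie (2024), on asynchronous Q-learning with a fixed behavior policy. We use two techniques from that analysis: coupling runs through a shared data stream, and the exact linearity of the update near $q^*$ when the optimal policy is unique. Corollary 2 also uses their bias expansion.

**Iterated function systems.** Our process is an iterated function system with place-dependent probabilities. For contracting systems, uniqueness holds when the probabilities are positive and Dini continuous (Barnsley et al., 1988). It can fail when they are merely continuous (Bramson and Kalikow, 1993; Stenflo, 2001). Gallo and Paccaut (2013) give criteria for discontinuous probabilities in terms of the size of the discontinuity set. Our difficulty is to prove that this set is small.

Coupling by repeated attempts is standard in this literature (Bressaud et al., 1999). Integration over a parameter is the transversality method (Solomyak, 1995), which we use in a higher-order form as in Hochman (2014). Nogueira et al. (2018) combine parameter exclusion with a subexponential count of itineraries for piecewise contractions of an interval.

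## 2 Preliminaries

There are $N\ge1$ agents and a finite state space $\mathcal S$. Agent $i$ has a finite nonempty action set $\mathcal A^i(s)$ at state $s$. Given $s$ and a joint action $a$, a reward vector $r\in[-1,1]^N$ and a next state $s'$ are drawn from a finitely supported law $P(\cdot\mid s,a)$. The case $N=1$ is a Markov decision process (MDP).

Let $\mathcal X$ be the finite set of *transitions* $x=(s,a,r,s')$ with $P(r,s'\mid s,a)>0$. A *word* is a finite sequence $w=(x_0,\dots,x_{n-1})$ in $\mathcal X$. It is a *path* if each transition starts where the previous one ends. We write $x_{k:t}=(x_k,\dots,x_{t-1})$.

**Assumption 1.** The directed graph on $\mathcal S$ formed by the transitions in $\mathcal X$ is strongly connected and aperiodic.

**Q-learning.** A table $q\in\mathbb R^d$ has an entry for each triple $(i,s,a^i)$. Entries with the same $(i,s)$ form a *row*, and two distinct entries of a row are *rivals*. Fix $\alpha,\gamma\in(0,1)$. A transition $x=(s,a,r,s')$ acts by the map $f_x$ that sets, for every $i$,

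$$
q(i,s,a^i)\leftarrow(1-\alpha)\,q(i,s,a^i)+\alpha\Big(r^i+\gamma\max_b q(i,s',b)\Big) \tag{1}
$$

and keeps the other entries. A run satisfies $q_{t+1}=f_{x_t}(q_t)$. We write $f_w=f_{x_{n-1}}\circ\dots\circ f_{x_0}$.

**Behavior policy.** Fix $\varepsilon\in(0,1)$. Each agent independently takes a uniform action with probability $\varepsilon$, and otherwise takes a maximizer of its current row. Ties are broken by a fixed, possibly randomized, rule that depends only on the set of maximizers. Then $(s_t,q_t)$ is a time-homogeneous Markov chain.

The *pattern* $\pi(q)$ lists the set of maximizers in each row. There are at most $2^d$ patterns. Let $g(x\mid q)$ be the probability of transition $x$ from its initial state when the table is $q$. It depends on $q$ only through $\pi(q)$. It is at least a constant $p_*>0$ that does not depend on $\alpha$ or $\gamma$.

Let $\operatorname{gap}(q)$ be the smallest absolute difference between two rivals. We say that $q$ has a *tie* if $\operatorname{gap}(q)=0$.

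Each of our two positive theorems uses one of the following assumptions.

**Assumption 2.** If two transitions start at the same state and agent $i$ takes different actions in them, then they give agent $i$ different rewards.

Since $\mathcal X$ is finite, these rewards differ by at least some $\Delta>0$. The assumption holds for generic rewards. It also holds for the repeated prisoner's dilemma with any finite memory.

**Assumption 3.** We have $N=1$. The optimal Q-function $q^*$ has a unique maximizer in each row. With $v^*(s)=\max_a q^*(s,a)$, the variable
$$\xi(x)=r+\gamma v^*(s')-q^*(s,a)$$
has positive variance under $P(\cdot\mid s,a)$ for every $(s,a)$.

**Additional notation.** The norm $\|\cdot\|$ is the supremum norm. Put
$$\rho=1-\alpha(1-\gamma),\qquad R=\frac{2}{1-\gamma},\qquad \mathcal Q=[-R,R]^d .$$
The Wasserstein distance $W_2$ refers to the metric $\mathbf 1\{s\ne s'\}+\|q-q'\|$.

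A word is *covering* if it updates every entry. Let $K(w)$ be the largest number of disjoint contiguous covering subwords of $w$.

For a sequence of patterns $\boldsymbol\pi=(\pi_0,\dots,\pi_{n-1})$, the *frozen map* $F_{w,\boldsymbol\pi}$ is obtained from $f_w$ by replacing each maximum at step $t$ with the first entry that $\pi_t$ lists in that row. This map is affine. It equals $f_w$ at $q$ when $\boldsymbol\pi$ is the sequence of patterns along the orbit of $q$.

A random path is *exploring* if, given the past, each transition available at the current state has probability at least $p_*$.

**Lemma 1.** Let $\Phi$ be $f_w$ or a frozen map $F_{w,\boldsymbol\pi}$.

1. $\Phi$ maps $[-R',R']^d$ into itself for every $R'\ge1/(1-\gamma)$.
2. $\|\Phi(q)-\Phi(q')\|\le\rho^{K(w)}\|q-q'\|$.
3. Under Assumption 1, there are $c_0,C_0>0$, independent of $\alpha$ and $\gamma$, such that every exploring path satisfies $\mathbb P(K(x_{0:n})<c_0n)\le C_0e^{-c_0n}$.

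In particular $\|f_w(q)\|\le R/2+\rho^{K(w)}\|q\|$. Every run therefore enters $\mathcal Q$ almost surely and stays there, and every stationary distribution is carried by $\mathcal S\times\mathcal Q$. From now on, all runs start in this set.

## 3 Main Results

Sections 3.1 and 3.2 give sufficient conditions for the following property. Section 3.3 gives the counterexamples, and Section 3.4 derives statistical consequences.

**Definition 1.** The algorithm is *forgetful* if there are $C,c>0$ such that the following hold for all initial distributions and all $t$.

1. Any two runs admit a coupling, not depending on $t$, with $\mathbb P(x_k\ne x'_k\text{ for some }k\ge t)\le Ce^{-ct}$.
2. The chain $(s_t,q_t)$ has a unique stationary distribution $\mu$, and $W_2(\mathcal L(s_t,q_t),\mu)\le Ce^{-ct}$.

### 3.1 Convergence for Almost All Parameters

**Theorem 1.** Fix $N\ge1$, an environment satisfying Assumptions 1 and 2, and $\varepsilon\in(0,1)$.

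1. The algorithm is forgetful for Lebesgue-almost every $(\alpha,\gamma)\in(0,1)^2$.
2. Suppose also that each agent's reward is a function of the state and its own action. Then for every $\alpha\in(0,1)$, the algorithm is forgetful for almost every $\gamma\in(0,1)$.

Part 2 covers MDPs with deterministic rewards $r(s,a)$. Neither part assumes anything about optimal policies or equilibria. A game may have many equilibria, and the learners still have a single long-run law.

The constants in Definition 1 depend on the environment and the parameters, and forgetting may be slow. The proof does not describe the exceptional set, so it does not certify a given numerical pair $(\alpha,\gamma)$.

### 3.2 Convergence for All Small Stepsizes

**Theorem 2.** Fix $\gamma,\varepsilon\in(0,1)$ and an MDP satisfying Assumptions 1 and 3. There is $\alpha_0>0$ such that the algorithm is forgetful for every $\alpha\in(0,\alpha_0)$.

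This result has no exceptional set, and it allows repeated reward values such as Bernoulli rewards. It does not follow from concentration near $q^*$ alone. At a fixed stepsize, a run may leave the region where the optimal policy is greedy infinitely often, and each such excursion can separate two coupled runs.

### 3.3 Counterexamples

**Theorem 3.**

1. For every $(\alpha,\gamma)\in(0,1)^2$ there is a six-state MDP, satisfying Assumptions 1–3, with the following property. There are two arbitrarily close initial tables from which the long-run frequency of a certain action, among the visits to its state, is almost surely $1-\varepsilon/2$ and $\varepsilon/2$, respectively. This holds for every $\varepsilon\in(0,1)$.
2. There is a five-state MDP, satisfying Assumption 1, that has this property for all $(\alpha,\gamma)\in(0,1)^2$.

In both cases the algorithm is not forgetful.

By part 1, every parameter pair is exceptional for some MDP, and $\alpha_0$ in Theorem 2 must depend on the MDP. By part 2, Theorem 1 is false without an assumption on the rewards.

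### 3.4 Central Limit Theorem and Bias

**Corollary 1.** Suppose that Assumption 1 holds and the algorithm is forgetful. Let $h(x,q)$ be Lipschitz in $q$, and let $\bar h$ be its stationary mean. There is $\sigma_h^2\ge0$ such that, from every initialization,
$$
\frac1n\sum_{t<n}h(x_t,q_t)\to\bar h\quad\text{a.s.},\qquad
\frac1{\sqrt n}\sum_{t<n}\big(h(x_t,q_t)-\bar h\big)\Rightarrow\mathcal N(0,\sigma_h^2).
$$

The corollary applies to average rewards, action frequencies and averaged tables.

Under Assumption 3, write $\pi^*=\pi(q^*)$. Let $\mu^\circ$ be the stationary distribution of Q-learning whose behavior policy is *fixed* to be $\varepsilon$-greedy with respect to $q^*$.

**Corollary 2.** In the setting of Theorem 2, there are $C,c>0$, independent of $\alpha$, such that for all small $\alpha$, all initializations and all $t$,
$$
W_2(\mu,\mu^\circ)\le Ce^{-c/\alpha},\qquad
W_2(\mathcal L(s_t,q_t),\mu)\le C\big(e^{-c\alpha t}+e^{-c/\alpha}\big).
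$$
If the rewards are deterministic and nonnegative, then
$$\mathbb E_\mu[q]=q^*+\alpha B+O\big(\alpha^2\log^2(1/\alpha)\big)$$
for a vector $B$ independent of $\alpha$.

Richardson–Romberg extrapolation between stepsizes $\alpha$ and $2\alpha$ therefore cancels the leading bias even when each run collects its own data.

## 4 Proof Outline

### 4.1 Reduction to Ambiguous Words

Call a word $w$ *ambiguous* if $f_w(q)$ has a tie for some $q\in\mathcal Q$. If $w$ is not ambiguous, the pattern is constant on the connected set $f_w(\mathcal Q)$. The law of the next transition then does not depend on the initial table. Define
$$
\psi_n=\sup_{(s,q)\in\mathcal S\times\mathcal Q}\mathbb P_{s,q}(x_{0:n}\text{ is ambiguous}).
$$

**Proposition 1.** Under Assumption 1, if $\psi_n$ decays exponentially, then the algorithm is forgetful.

By Lemma 1, ambiguity typically forces an exponentially small gap. It remains to show that such gaps are exponentially unlikely.

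### 4.2 Proof Outline for Theorem 1

Write $z=(\alpha,\gamma)$, and let $\mathbb F$ be the field generated over $\mathbb Q$ by the reward values. Call $z$ *generic* if no nonzero polynomial with coefficients in $\mathbb F$ vanishes at $z$. Since $\mathbb F$ is countable, almost every $z$ is generic.

For a fixed word and pattern sequence, the difference between two rivals is a polynomial in $z$. It is exponentially small only on a set of exponentially small measure. We would like to integrate over $z$. The obstacle is that both the pattern sequence and the probability of the word change with $z$, and either change could cost an exponential factor. The following proposition controls both.

**Proposition 2.** Suppose that Assumption 2 holds and $z\in(0,1)^2$ is generic. Take any $q_0\in\mathbb R^d$ and any infinite sequence of transitions that updates every entry infinitely often. Then only finitely many of the tables $q_t$ have a tie.

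A compactness argument turns this into a uniform statement. Near a generic point, the pattern is independent of $z$ and of $q_0$ at all but an arbitrarily small fraction of times. Both exponential factors then have arbitrarily small rates. Appendix B gives the details.

### 4.3 Proof Outline for Theorem 2

Divide time into blocks of length $L=\lceil\alpha^{-2}\rceil$.

**Proposition 3.** Under Assumptions 1 and 3, for every small $\alpha$ there are $\lambda\in(0,1)$ and $c>0$ such that, for all initializations, all $J\ge1$ and all $u$ with $\|u\|_1=1$,
$$\mathbb P\big(|u^\top q_{(J+1)L}|<\lambda^J\big)\le2e^{-cJ}.$$

For a prescribed pattern sequence the recursion is affine, and we can reveal its blocks backward in time. Each block with pattern $\pi^*$ rules out a small value of $u^\top q$ with a probability bounded below independently of $\alpha$. Other blocks are so rare that we can afford a union bound over their positions and all their patterns. Appendix C gives the details.

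## 5 Conclusions

Under our assumptions, constant stepsize $\varepsilon$-greedy Q-learning forgets its initialization for almost all parameters, with one agent or many. With one agent it also does so for all small stepsizes. The counterexamples show that no such statement holds for all parameters.

Three questions remain. One is to describe the exceptional set in Theorem 1, and in particular to decide whether persistent ties are the only obstruction. Another is to remove the variance condition from Theorem 2. A third is to bound the forgetting time in games.

## Appendix A. Proofs of Lemma 1 and Proposition 1

By Assumption 1, fix $m_0$ such that every state starts a covering path of length $m_0$, and any two states are joined by paths of every length at least $m_0$.

### A.1 Proof of Lemma 1

Part 1 follows from $1+\gamma R'\le R'$.

Suppose two tables differ by at most $D$. After an update, the updated entries differ by at most $(1-\alpha)D+\alpha\gamma D=\rho D$, and the other differences are unchanged. So the distance never increases, and a covering word multiplies it by at most $\rho$. This proves part 2.

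Each window of length $m_0$ is covering with conditional probability at least $p_*^{m_0}$. Hence $K(x_{0:n})$ stochastically dominates a binomial variable with parameters $\lfloor n/m_0\rfloor$ and $p_*^{m_0}$. The Chernoff bound gives part 3. ∎

### A.2 Coupling

Suppose two runs are at the same state, and reset time to zero. An *attempt* couples them maximally at each step. The first run draws $x_k$. The second copies it with probability
$$\min\{1,\;g(x_k\mid q'_k)/g(x_k\mid q_k)\},$$
using independent randomness. Otherwise the second run draws from its residual law and the attempt fails.

The copying probability is always at least $p_*$. It equals one if $x_{0:k}$ is not ambiguous, because both tables lie in $f_{x_{0:k}}(\mathcal Q)$. So the attempt fails at step $k$ with probability at most $\psi_k$.

Let $V$ be the number of ambiguous prefixes of the first run. By Jensen's inequality, the attempt never fails with probability at least
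$$\mathbb E\,p_*^{V}\ge p_*^{\sum_k\psi_k}=:p_0>0 .$$

A *round* first runs the two copies independently for $m_0$ steps. If they are then at the same state, it starts an attempt. The round fails if the states differ or the attempt fails, and a new round then begins.

Let $D$ be the duration of a round, with $D=\infty$ if it never fails. Put $p_1=p_*^{2m_0}p_0$. Given the past, $\mathbb P(D=\infty)\ge p_1$ and $\mathbb P(D=m_0+k+1)\le\psi_k$. For small $c>0$ we therefore have
$$
\mathbb E[e^{cD};D<\infty]\le1-p_1+(e^{cm_0}-1)+\sum_k\big(e^{c(m_0+k+1)}-1\big)\psi_k\le1-p_1/2 .
$$
The total duration $T$ of the failed rounds satisfies $\mathbb Ee^{cT}\le\sum_{j\ge0}(1-p_1/2)^j<\infty$. The transitions agree from time $T+m_0$ on. This proves property 1 of Definition 1.

### A.3 Existence and Uniqueness of the Stationary Distribution

If the transitions agree from time $\lfloor t/2\rfloor$ on, then $s_t=s'_t$ and
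$$\|q_t-q_t'\|\le2R\rho^{K(x_{\lfloor t/2\rfloor:t})}.$$
Let $\mathsf P$ be the transition kernel. Property 1 and Lemma 1 give
$$W_2(\nu\mathsf P^t,\nu'\mathsf P^t)\le Ce^{-ct}$$
for all initial laws $\nu,\nu'$. Taking $\nu'=\nu\mathsf P$ shows that $\nu\mathsf P^t$ converges exponentially fast to a limit $\mu$. The same bound shows that $\mu$ does not depend on $\nu$.

Since $\mathsf P$ is discontinuous, invariance of $\mu$ needs an argument. Let $\mathcal C_n$ be the union of $f_w(\mathcal Q)$ over the unambiguous words of length $n$. This set is compact and contains no tie. The Markov property at time $t-n$ gives $\mathbb P(q_t\in\mathcal C_n)\ge1-\psi_n$ for $t\ge n$. By the portmanteau theorem, $\mu(\mathcal S\times\mathcal C_n)\ge1-\psi_n$. Thus $\mu$ gives no mass to ties.

For continuous $h$, the function $\mathsf Ph$ is bounded and is continuous wherever there is no tie. Hence
$$\mu(\mathsf Ph)=\lim_t\nu\mathsf P^t(\mathsf Ph)=\mu(h),$$
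so $\mu$ is stationary. It is the only stationary law because every initial law converges to it. ∎

## Appendix B. Proof of Theorem 1

Steps 1–4 prove part 1, and Step 5 proves part 2. A superscript $z$ indicates the parameters used in (1).

### B.1 Step 1: Proof of Proposition 2

Let $z_0$ be generic. Suppose that two rivals $e,e'$ are equal at all times in an infinite set $\mathcal T$. Freeze the pattern sequence of this orbit.

Run the frozen recursion with parameters $z$ from a table $y$. The difference between $e$ and $e'$ at time $t$ has the form
$$u_t(z)^\top y+b_t(z),$$
where $u_t$ and $b_t$ are polynomials with coefficients in $\mathbb F$.

The linear equations $u_t(z_0)^\top y+b_t(z_0)=0$, for $t\in\mathcal T$, have coefficients in the field $\mathbb K=\mathbb F(z_0)$. They have the real solution $y=q_0$. Applying a $\mathbb K$-linear projection of $\mathbb R$ onto $\mathbb K$ to each coordinate gives a solution in $\mathbb K^d$. Write it as $y(z_0)$, where $y(\cdot)$ is a vector of rational functions over $\mathbb F$. Since $z_0$ is generic,
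$$
u_t(z)^\top y(z)+b_t(z)=0\qquad(t\in\mathcal T) \tag{2}
$$
holds as an identity of rational functions.

Choose $z'=(\alpha',\gamma')\in(0,1)^2$ at which the denominators of $y$ are nonzero, with
$$\gamma'<1/2,\qquad 4(1-\alpha')+3\gamma'<\Delta/2 .$$
This is possible because the inequalities define a nonempty open set. Run the frozen recursion with parameters $z'$ from $y(z')$. By Lemma 1, its tables eventually have norm at most 3.

After that time, an updated entry differs from the reward just received by at most $4(1-\alpha')+3\gamma'<\Delta/2$. Both $e$ and $e'$ are updated again, and their rewards always differ by at least $\Delta$. So the two entries are different at all large times. This contradicts (2). ∎

### B.2 Step 2: A Uniform Sublevel Estimate

Fix a generic $z_0$. Let $\mathcal F$ be the family of polynomials
$$z\mapsto F^z_{w,\boldsymbol\pi}(0)(e)-F^z_{w,\boldsymbol\pi}(0)(e'),$$
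where $w$ is covering, $\boldsymbol\pi$ is arbitrary, and $e,e'$ are rivals.

**Lemma 2.** There are a closed disc $U\subset(0,1)^2$ centered at $z_0$ and constants $C,\theta>0$ such that
$$\operatorname{Leb}\{z\in U:|p(z)|\le\delta\}\le C\delta^\theta\qquad\text{for all }p\in\mathcal F,\ \delta>0 .$$

*Proof.* Let
$$\Omega=\{(\alpha,\gamma)\in\mathbb C^2:|1-\alpha|+|\alpha\gamma|<1\}.$$
This open set contains $(0,1)^2$ and the point $(1,0)$. It is connected, since one can first move $\gamma$ to 0 and then move $\alpha$ to 1.

On $\Omega$, induction bounds every entry of $F^z_{w,\boldsymbol\pi}(0)$ by $|\alpha|/(1-|1-\alpha|-|\alpha\gamma|)$. By Montel's theorem, the closure $\overline{\mathcal F}$ under locally uniform convergence is compact.

At $z=(1,0)$, every entry equals the last reward it received. Hence $|\varphi(1,0)|\ge\Delta$ for every $\varphi\in\overline{\mathcal F}$. By the identity theorem, no such $\varphi$ vanishes to infinite order at $z_0$. There are therefore $k\ge0$ and a real unit vector $v$ with $\partial_v^k\varphi(z_0)\neq0$. By continuity, there are $c>0$ and a real disc around $z_0$ on which $|\partial_v^kp|\ge c$ for all $p$ in a neighborhood of $\varphi$.

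If $k=0$, the sublevel set in this disc is empty for $\delta<c$. If $k\ge1$, we use the one-dimensional sublevel estimate (see Carbery et al., 1999): a smooth real function with $|\phi^{(k)}|\ge c$ on an interval satisfies $\operatorname{Leb}\{|\phi|\le\delta\}\le C_k(\delta/c)^{1/k}$ there. Apply it on each chord parallel to $v$ and integrate over the chords.

Finally, cover $\overline{\mathcal F}$ by finitely many such neighborhoods. Take the smallest disc and the smallest exponent. ∎

### B.3 Step 3: Few Times Have an Uncertain Pattern

Let $\bar\rho<1$ be the maximum of $\rho$ on $U$. For the rest of this appendix, replace $R$ by its maximum on $U$. Enlarging $\mathcal Q$ can only increase $\psi_n$.

At a fixed table in $\mathcal Q$, the updated value in (1) is $3R$-Lipschitz in $z\in U$. Induction on the length of $w$ gives
$$\|f_w^z(0)-f_w^{z_0}(0)\|\le\frac{3R|z-z_0|}{1-\bar\rho}.$$
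Together with Lemma 1, this yields
$$
\|f_w^z(q)-f_w^{z_0}(0)\|\le R\bar\rho^{K(w)}+\frac{3R|z-z_0|}{1-\bar\rho}\qquad(z\in U,\ q\in\mathcal Q). \tag{3}
$$

Put $\eta_m=C_0e^{-c_0m}+1/m$. For an integer $M\ge1$, call a word $w=x_{0:n}$ *$M$-regular* if:

- $K(w)\ge c_0n$;
- $K(x_{0:\lfloor n/M\rfloor})\ge M$;
- for each $m\le M$, at most $\eta_mn$ of its windows of length $m$ fail to be covering.

For fixed $M$, every exploring path satisfies
$$
\mathbb P(x_{0:n}\text{ is not }M\text{-regular})\le C_Me^{-c_Mn}. \tag{4}
$$
For the first two conditions this follows from Lemma 1. For the third, split the windows by their starting time modulo $m$. Each class contains at most $n/m$ disjoint windows, and each window fails with conditional probability at most $C_0e^{-c_0m}$. By the Azuma–Hoeffding inequality, the number of failures in a class exceeds $\eta_mn/m$ with exponentially small probability.

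Let $U_M=\{z\in U:|z-z_0|<1/M\}$. Call a time $t<n$ *$M$-uncertain* for $w$ if $f^z_{x_{0:t}}(q)$ has a tie for some $(z,q)\in U_M\times\mathcal Q$. At any other time, the pattern is the same for all $(z,q)$ in this connected set.

**Lemma 3.** For every $\tau>0$ there is $M$ such that, for all $n$, every $M$-regular word of length $n$ has at most $\tau n$ times that are $M$-uncertain.

*Proof.* Suppose not. For each $M$, choose an $M$-regular word $w^M$ of length $n_M$ with more than $\tau n_M$ uncertain times. Regularity forces $n_M\ge M^2$. Extend $w^M$ arbitrarily to an infinite sequence $\omega^M$.

On the compact space $\mathcal Q\times\mathcal X^{\mathbb N}$, define the continuous map
$$\Theta(q,\omega_0\omega_1\cdots)=\big(f^{z_0}_{\omega_0}(q),\,\omega_1\omega_2\cdots\big).$$
Let $\nu_M$ be the empirical measure of the first $n_M$ points of the orbit of $(0,\omega^M)$. Pass to a subsequence along which $\nu_M$ converges weakly to some $\nu$. Since $\Theta$ is continuous and $n_M\to\infty$, the measure $\nu$ is $\Theta$-invariant.

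By (3), at each uncertain time $t\ge n_M/M$, the table on this orbit has gap at most
$$2R\bar\rho^M+\frac{6R}{M(1-\bar\rho)},$$
which tends to zero. For every $\delta>0$, the closed set $\{\operatorname{gap}\le\delta\}$ therefore has $\nu$-measure at least $\tau$. Hence $\nu(\operatorname{gap}=0)\ge\tau$.

The event that the first $m$ letters are not covering is both open and closed. By regularity, its $\nu$-measure is at most $\eta_m$, which tends to zero. So $\nu$-almost every sequence updates every entry. By invariance, it does so infinitely often.

By the Poincaré recurrence theorem, some orbit with this property returns to $\{\operatorname{gap}=0\}$ infinitely often. This contradicts Proposition 2. ∎

### B.4 Step 4: Integration over the Parameters

Choose $\tau>0$ so small that
$$
(2^d/p_*)^\tau\,\bar\rho^{\,c_0\theta}<1, \tag{5}
$$
and take $M$ from Lemma 3. Let $w=x_{0:n}$ be an $M$-regular path starting at $s$.

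The probability of $w$ is $\prod_{t<n}g(x_t\mid f^z_{x_{0:t}}(q))$. Each factor lies in $[p_*,1]$, and only the factors at uncertain times depend on $(z,q)\in U_M\times\mathcal Q$. Thus
$$
\mathbb P^z_{s,q}(w)\le p_*^{-\tau n}\,\mathbb P^{z_0}_{s,0}(w). \tag{6}
$$

If $w$ is ambiguous at $z\in U_M$, then Lemma 1 places $z$ in the set
$$E_w=\{z\in U_M:\operatorname{gap}(f^z_w(0))\le2R\bar\rho^{\,c_0n}\}.$$
As $z$ ranges over $U_M$, the orbit of $0$ along $w$ has at most $2^{d\tau n}$ different pattern sequences. So $E_w$ is covered by the sublevel sets of at most $d^22^{d\tau n}$ members of $\mathcal F$. Lemma 2 gives
$$
\operatorname{Leb}(E_w)\le C'\,2^{d\tau n}\bar\rho^{\,c_0\theta n}. \tag{7}
$$

By (4) and (6), for $z\in U_M$,
$$
\psi_n(z)\le\Psi_n(z):=C_Me^{-c_Mn}+p_*^{-\tau n}\sum_{s}\sum_{w}\mathbb P^{z_0}_{s,0}(w)\,\mathbf 1_{E_w}(z),
$$
where $w$ ranges over the $M$-regular paths of length $n$ from $s$. By (5) and (7), the integral of $\Psi_n$ over $U_M$ decays exponentially. For some $c>0$, the function $\sum_ne^{cn}\Psi_n$ is therefore integrable, and hence finite almost everywhere on $U_M$.

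By Proposition 1, the algorithm is forgetful for almost every $z\in U_M$. Every generic point has such a neighborhood, and countably many of them cover all generic points. This proves part 1.

### B.5 Step 5: A Fixed Stepsize

In part 2, each entry $e$ always receives the same reward $r_e$. Fix $\alpha$, adjoin it to $\mathbb F$, and take $z=\gamma$. Two arguments change.

In Step 1, choose $\gamma'<\min\{1/2,\Delta/6\}$ away from the poles of $y$. Once the tables have norm at most 3, an update multiplies $q(e)-r_e$ by $1-\alpha$ and adds a term of size at most $3\alpha\gamma'$. Hence $\limsup_t|q_t(e)-r_e|\le3\gamma'<\Delta/2$, which again contradicts (2).

In Step 2, take $\Omega=\{\gamma\in\mathbb C:|\gamma|<1\}$. Restrict $\mathcal F$ to words with $(1-\alpha)^{K(w)}\le\Delta/4$. At $\gamma=0$, an entry updated $k$ times equals $(1-(1-\alpha)^k)r_e$, so $|p(0)|\ge\Delta/2$ for every $p\in\mathcal F$. Lemma 2 follows as before, with $U$ an interval.

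All sufficiently long regular words satisfy this restriction, so Steps 3 and 4 are unchanged. ∎

## Appendix C. Proof of Theorem 2

Recall that $L=\lceil\alpha^{-2}\rceil$. Given a deterministic pattern sequence, the *frozen process* samples and updates at time $t$ as if the pattern were $\pi_t$. Its transitions form an exploring Markov chain that does not depend on the table. In Steps 1 and 2, all constants are independent of $\alpha$.

### C.1 Step 1: Concentration near $q^*$

**Lemma 4.** For every $\zeta>0$ there are $c,T>0$ such that, for all small $\alpha$ and all initializations,
$$\mathbb P\big(\|q_t-q^*\|>\zeta\text{ for some }t\in[T/\alpha,2L]\big)\le e^{-c/\alpha}.$$
This holds both for the algorithm and for the process frozen at $\pi^*$.

*Proof.* We separate the noise as in Tsitsiklis (1994). Let $Z_0=0$. When $x_t$ updates entry $e$, set $Z_{t+1}(e)=(1-\alpha)Z_t(e)+\alpha\xi(x_t)$ and keep the other entries.

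The outcomes at successive visits to $e$ are i.i.d., with $\mathbb E\xi=0$ and $|\xi|\le R$. The squared weights in $Z_t(e)$ sum to at most $\alpha$. Put $y=(1-\gamma)\zeta/2$. Hoeffding's inequality and a union bound over entries and visit counts give
$$\mathbb P\Big(\max_{t\le2L}\|Z_t\|>y\Big)\le4dL\,e^{-y^2/(2R^2\alpha)}.$$

Let $D_t=q_t-q^*-Z_t$. In both processes, the bootstrapped value differs from $v^*(s')$ by at most $\|q_t-q^*\|$. Outside the event above, the updated entry therefore satisfies $|D_{t+1}(e)|\le\rho\|D_t\|+\alpha\gamma y$. Arguing over covering subwords as in Lemma 1 gives
$$\|q_t-q^*\|\le\frac y{1-\gamma}+2R\rho^{K(x_{0:t})}\qquad(t\le 2L).$$
Choose $T$ with $2Re^{-(1-\gamma)c_0T}\le\zeta/2$, and apply part 3 of Lemma 1 at time $\lceil T/\alpha\rceil$. ∎

### C.2 Step 2: One Block Can Avoid Any Hyperplane

For a path $v$, put $\Xi(v)=\sum_{x\in v}\xi(x)\mathbf 1_{e(x)}\in\mathbb R^d$, where $e(x)$ is the entry that $x$ updates.

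**Lemma 5.** There are $m\in\mathbb N$ and $\kappa>0$ such that, for all $u\in\mathbb R^d$ and $s,s'\in\mathcal S$, some two paths $v,v'$ of length $m$ from $s$ to $s'$ satisfy
$$|u^\top(\Xi(v)-\Xi(v'))|\ge\kappa\|u\|_1 .$$

*Proof.* Consider the differences $\Xi(v)-\Xi(v')$ over pairs of paths with equal lengths and endpoints. We claim that they span $\mathbb R^d$. Suppose instead that some $u\ne0$ is orthogonal to all of them.

Run the uniformly random policy in stationarity. Then $u^\top\Xi(x_{0:k})$ depends only on $(k,s_0,s_k)$, so for each $k$ it has an atom of mass at least $|\mathcal S|^{-2}$. It is also a sum of bounded, stationary, ergodic martingale differences, whose variance is positive by Assumption 3. Such sums, divided by $\sqrt k$, converge to a nondegenerate normal law (Billingsley, 1961). The largest atom must then tend to zero, a contradiction.

Choose finitely many pairs whose differences span $\mathbb R^d$. By equivalence of norms, one of them satisfies the inequality for each $u$. Adding a common prefix and suffix to a pair does not change its difference. By the choice of $m_0$, we can thus give all pairs the same length $m$ and any prescribed endpoints. ∎

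Write $F_w$ for the map frozen at $\pi^*$, and put $p_2=p_*^m/2$.

**Lemma 6.** Let $\alpha$ be small, and let $w$ consist of $L$ transitions of the process frozen at $\pi^*$. For all $u\in\mathbb R^d$, $b\in\mathbb R$ and $s,s'\in\mathcal S$,
$$
\mathbb P\Big(\min_{q\in\mathcal Q}|u^\top F_w(q)-b|\ge\tfrac18\alpha\kappa\|u\|_1\ \Big|\ s_0=s,\ s_L=s'\Big)\ge p_2 .
$$

*Proof.* Condition at first only on $s_0=s$. Let $w'$ be the first $L-m$ transitions, and put $q'=F_{w'}(0)$ and $\zeta=\kappa/(16m)$. By Lemmas 1 and 4, with probability at least $1/2$,
$$\|q'-q^*\|\le\zeta,\qquad R\rho^{K(w')}\le\alpha\kappa/8 .$$

Fix such a $w'$. During any $m$ further steps from $q'$, the table stays within $\zeta+2R\alpha m$ of $q^*$. Each step changes one entry by $\alpha\xi(x)$, up to an error of $2\alpha(\zeta+2R\alpha m)$. So every path $v$ of length $m$ satisfies
$$\|F_v(q')-q'-\alpha\Xi(v)\|\le2\alpha m(\zeta+2R\alpha m)\le\alpha\kappa/4 .$$

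Take the two paths of Lemma 5 from the last state of $w'$ to $s'$. Their values of $u^\top F_v(q')$ differ by at least $\alpha\kappa\|u\|_1/2$. One of these values is thus at distance at least $\alpha\kappa\|u\|_1/4$ from $b$. Replacing the initial table $0$ by any $q\in\mathcal Q$ moves it by at most $\alpha\kappa\|u\|_1/8$.

That continuation has probability at least $p_*^m$. The stated event and $\{s_L=s'\}$ therefore occur together with probability at least $p_2$, and the conditional probability is no smaller. ∎

### C.3 Step 3: Proof of Proposition 3

For $1\le j\le J$, block $j$ is the time interval $[jL,(j+1)L)$. Call it *clean* if the pattern equals $\pi^*$ throughout, and *dirty* otherwise. Put $\tau=\alpha^3$.

**Dirty blocks are rare.** Apply Lemma 4 with $\zeta$ less than half the smallest margin by which an optimal action beats a rival in $q^*$. Given the history up to time $(j-1)L$, block $j$ is dirty with probability at most $\eta=e^{-c/\alpha}$.

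Among any $k$ blocks, at least $k/2$ have indices of the same parity. So they are all dirty with probability at most $\eta^{k/2}$. With $k=\lfloor\tau J\rfloor+1$ and $\alpha$ small,
$$
\mathbb P(\text{more than }\tau J\text{ dirty blocks})\le\binom Jk\eta^{k/2}\le(e\sqrt\eta/\tau)^k\le2^{-\tau J}. \tag{8}
$$
The number of pattern sequences on blocks $1,\dots,J$ with at most $\tau J$ dirty blocks is at most
$$
\sum_{k\le\tau J}\binom Jk2^{dLk}\le(e\,2^{dL}/\tau)^{\tau J}. \tag{9}
$$

**A fixed pattern sequence.** Fix one of these sequences, and consider the corresponding frozen process, started at time $L$ from any point of $\mathcal S\times\mathcal Q$. Condition on the states at all block boundaries. The words in different blocks are then independent.

Since the frozen maps are affine,
$$u^\top q_{(J+1)L}=u_j^\top q_{(j+1)L}-b_j,$$
where $(u_j,b_j)$ is determined by blocks $j+1,\dots,J$. The linear part of one update is $I+\alpha G$ with $\|G\|_{\infty\to\infty}\le2$. Hence $\|u_j\|_1\ge(1-2\alpha)^{JL}$.

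Reveal the blocks in decreasing order. At each clean block $j$, the event of Lemma 6 for $(u_j,b_j)$ has conditional probability at least $p_2$. If it occurs at even one block, then, because $q_{jL}\in\mathcal Q$,
$$|u^\top q_{(J+1)L}|\ge\tfrac18\alpha\kappa(1-2\alpha)^{JL}\ge\lambda^J,\qquad\lambda:=\tfrac18\alpha\kappa(1-2\alpha)^L.$$
Here $\alpha$ is small enough that $\alpha\kappa<8$. At least $J/2$ blocks are clean. So the frozen process satisfies $|u^\top q_{(J+1)L}|<\lambda^J$ with probability at most $(1-p_2)^{J/2}$.

**Union bound.** Condition on $(s_L,q_L)$. If the algorithm produces a given pattern sequence along a path, then that path has the same probability and the same tables under the corresponding frozen process. Summing over the sequences in (9) and using (8) gives
$$
\mathbb P\big(|u^\top q_{(J+1)L}|<\lambda^J\big)\le2^{-\tau J}+\Big[(e\,2^{dL}/\tau)^\tau\sqrt{1-p_2}\Big]^J .
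$$
As $\alpha\to0$, we have $\tau L\to0$ and $\tau\log(1/\tau)\to0$, while $p_2$ is fixed. The bracket is therefore less than one for all small $\alpha$. ∎

### C.4 Step 4: Decay of the Ambiguity Probability

Fix a small $\alpha$. If $x_{0:n}$ is ambiguous and $K(x_{0:n})\ge c_0n$, then $\operatorname{gap}(q_n)\le4R\rho^{c_0n}$. For some rivals $e,e'$, the vector $u=(\mathbf 1_e-\mathbf 1_{e'})/2$ then satisfies $|u^\top q_n|\le2R\rho^{c_0n}$.

Take $J=\lfloor c_1n\rfloor$, with $c_1>0$ so small that $(J+1)L\le n$ and $2R\rho^{c_0n}<\lambda^J$ for all large $n$. Apply Proposition 3 from time $n-(J+1)L$. This gives
$$\psi_n\le C_0e^{-c_0n}+2d^2e^{-cJ}.$$
Proposition 1 completes the proof. ∎

## Appendix D. Proof of Theorem 3

### D.1 Construction

Put $H=1/(1-\gamma)$. The states are $1,2,3,4$, a choice state $\mathsf c$ and a jackpot state $\mathsf j$. We first work with the rewards below, and adjust and rescale them in Appendix D.3.

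| State | Action | Outcome |
|---|---|---|
| $1,2,3,4$ | rest | Reward $0$; move uniformly on $\{1,2,3,4\}$. |
| $1,3$ | leave | Reward $-\gamma/4$; move uniformly on $\{\mathsf c,\mathsf j\}$. |
| $\mathsf c$ | left | Reward $0$; move to $1$ or $2$ with probabilities $1/2,1/2$. |
| $\mathsf c$ | right | Reward $0$; move to $3$ or $4$ with probabilities $1/3,2/3$. |
| $\mathsf j$ | play | With probability $p$, reward $1$ and stay. Otherwise, reward $-H/\alpha$ and move to $1$. |

Assumption 1 holds for every $p\in(0,1)$. Resting forever shows that $v^*\ge0$ outside $\mathsf j$. We can therefore choose $p$ close enough to one that
$$v^*(\mathsf j)\ge\frac{p-(1-p)H/\alpha}{1-\gamma p}>1 .$$

Write $v_1=v^*(1)=v^*(3)$ and $v_2=v^*(2)=v^*(4)$. Leaving has value at least $\gamma/4$, so $v_1>0$. Resting has value $v_2=\gamma(v_1+v_2)/2$, so $v_2<v_1$. Thus *leave* and *left* are strictly optimal, and $v^*(\mathsf c)=v_2$.

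The equation $v_1=-\gamma/4+\gamma(v_2+v^*(\mathsf j))/2$ then forces $v^*(\mathsf j)>v_1$. Consequently $r+\gamma v^*(s')$ is nonconstant for every state–action pair, and Assumption 3 holds.

### D.2 Persistent Memory

Take $0<|\delta|\le1/8$. Initialize *rest* and *play* at $0$, *leave* at $-\gamma/8$, *left* at $\delta$, and *right* at $-\delta$. The following statements hold at all times, by simultaneous induction.

1. The *rest* entries equal $0$, and the *leave* entries are at most $-\gamma/8$. The row maximum is thus $0$ at states $1,\dots,4$.
2. Each update of *left* or *right* multiplies that entry by $1-\alpha$.
3. The *play* entry is at most $H$. It is at most $0$ whenever the current state is not $\mathsf j$.

To check the induction, note that the targets of *rest*, *left* and *right* equal zero. The target of *leave* is at most $-\gamma/4+\gamma|\delta|\le-\gamma/8$, because the *play* entry is nonpositive when *leave* is taken. Staying at $\mathsf j$ preserves the bound $H$. Exiting $\mathsf j$ sets the *play* entry to at most $(1-\alpha)H-H<0$.

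By statement 2, *left* is greedy forever if $\delta>0$, and *right* is greedy forever if $\delta<0$. The state $\mathsf c$ is visited infinitely often. By the strong law of large numbers, the frequency of *left* among these visits is $1-\varepsilon/2$ in the first case and $\varepsilon/2$ in the second. This is incompatible with property 1 of Definition 1.

### D.3 Distinct Rewards and Part 2

For a function $\phi:\mathcal S\to\mathbb R$, replace each reward by $r+\phi(s)-\gamma\phi(s')$ and add $\phi(s)$ to row $s$ of the initial table. Substitution in (1) shows that every later table is shifted in the same way (Wiewiora, 2003). The same is true of $q^*$. Patterns and the variable $\xi$ are unchanged.

Rival actions in our MDP lead to disjoint sets of states. Assumption 2 therefore holds for every $\phi$ outside a finite union of hyperplanes. Finally, multiply the rewards and tables by a small positive constant, so that the rewards lie in $[-1,1]$ and the initial tables lie in $\mathcal Q$. This proves part 1.

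For part 2, return to the table in Appendix D.1. Delete $\mathsf j$, and let *leave* move to $\mathsf c$ with reward $-1$. This MDP does not depend on $(\alpha,\gamma)$, and statements 1 and 2 hold with the same initialization. ∎

## Appendix E. Proofs of the Corollaries

### E.1 Proof of Corollary 1

The chain $Y_t=(x_t,q_t)$ has a unique stationary law, so its stationary version $Y'_t$ is ergodic. Couple any run with $Y'$. Property 1 of Definition 1 and Lemma 1 give, uniformly in the initialization,
$$
\mathbb E|h(Y_t)-h(Y_t')|\le Ce^{-ct}. \tag{10}
$$

The function $\hat h(y)=\sum_{t\ge0}(\mathbb E_yh(Y_t)-\bar h)$ is therefore a bounded solution of the Poisson equation. Up to a bounded term, $\sum_{t<n}(h(Y'_t)-\bar h)$ is the sum of the bounded, stationary, ergodic martingale differences
$$\hat h(Y'_{t+1})-\mathbb E[\hat h(Y'_{t+1})\mid Y'_t].$$
The ergodic theorem and the martingale central limit theorem (Billingsley, 1961) give both claims for $Y'$. By (10), $\sum_t|h(Y_t)-h(Y_t')|<\infty$ almost surely, so both claims transfer to $Y$. ∎

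### E.2 Proof of Corollary 2

With a fixed behavior policy, attempts never fail and the kernel is continuous. The argument of Appendix A therefore shows that $\mu^\circ$ exists and is unique.

Take $T$ from Lemma 4, with $\zeta$ as in Appendix C.3, and let $3T/\alpha\le t\le2L$. Couple the algorithm with a stationary fixed-policy run. Run them independently until their states first meet after time $t/3$, and couple them maximally afterwards.

They meet by time $2t/3$ except with probability $Ce^{-ct}$, since each stretch of $m_0$ steps brings them together with probability at least $p_*^{2m_0}$. They can then separate before time $t$ only if the algorithm's pattern differs from $\pi^*$. By Lemma 4, this has probability at most $e^{-c/\alpha}$. Applying Lemma 1 to the last third of the interval gives
$$W_2(\mathcal L(s_t,q_t),\mu^\circ)\le C\big(e^{-c\alpha t}+e^{-c/\alpha}\big).$$

The bound extends to $t<3T/\alpha$ by increasing $C$, and to $t>2L$ by the Markov property at time $t-2L$. Letting $t\to\infty$ gives the first inequality of the corollary. The triangle inequality gives the second.

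For the last claim we use the bias expansion of Zhang and Xie (2024). It assumes deterministic nonnegative rewards, a unique optimal policy, and a fixed behavior policy whose data chain is irreducible, aperiodic and visits every pair. It states that the stationary mean is $q^*+\alpha B+O(\alpha^2\log^2(1/\alpha))$, with $B$ independent of $\alpha$. These conditions hold for $\mu^\circ$, and the means of $\mu$ and $\mu^\circ$ differ by at most $Ce^{-c/\alpha}$. ∎
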